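\documentclass[english,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\sn}[1]{\overline{\left\Vert #1\right\Vert}}

\begin{document}

\title{A short stability proof for model-based reinforcement learning
in approximate optimal tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the local ultimate
boundedness theorem of Kamalapurkar, Andrews, Walters, and Dixon for
approximate optimal tracking with unknown drift dynamics. As in the
original result, the value function is continuously differentiable,
the desired trajectory is bounded and satisfies a matching condition,
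the recorded and extrapolated data satisfy rank conditions, and the
gains satisfy three inequalities. The update laws are read, along a
trajectory, as a linear system with damping and skew-symmetric coupling.
The cubic terms of the original analysis then never arise, and only
the forcing terms of the linear system have to be estimated. The original
set of initial conditions and the original ultimate bound are recovered,
with two of the gain conditions slightly relaxed.
\end{abstract}

\section{Introduction}

Actor-critic methods from reinforcement learning (RL) approximate
the solution of an optimal control problem while the system is running
(cf. \cite{VL10,KWD13}). Since the controller is built from weights
that are still being learned, the plant and the update laws have to
be analyzed together. Trajectory tracking is treated in \cite{KDBD15}
under exact model knowledge and persistence of excitation. In \cite{KAWD},
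the drift is identified by concurrent learning (CL) \cite{CJ11},
and persistence of excitation is replaced by rank conditions on recorded
data and on points to which the Bellman error (BE) is extrapolated.
The main theorem of \cite{KAWD} states that, under gain conditions
and for initial errors in a specified ball, all states are bounded
and the tracking and policy errors are ultimately bounded.

The proof in \cite{KAWD} expands the BE in the weight estimation
errors and substitutes the expansion into a Lyapunov derivative. The
result has more than twenty terms, some of them cubic, which must
be expanded further, canceled, and regrouped. The proof also uses
a separate Lyapunov estimate for the identifier and lemmas on the
value function from \cite{KDBD15}. The same expansion of the BE is
used in results such as \cite{KWD13,KRD16} and, recently, \cite{SOQVK26}.

In this paper, that expansion is avoided. The nonlinear term of the
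actor update has the form $B\hat{W}_{c}$, and the control penalty
enters the critic update as $-B^{T}\hat{W}_{a}$, with the same matrix
$B$. If $B$ is treated as a given function of time, then the update
laws are linear, the estimation errors obey the same linear equations
with different forcing terms, and the coupling through $B$ contributes
nothing to their energy. The identifier has the same form and is handled
in the same step.

Several ingredients are due to others. The Lyapunov function is that
of \cite{KAWD}, where it is part of the hypotheses. Actor terms designed
to cancel a term of the critic appear in \cite{VL10,KWD13}, so the
cancellation itself is not new. Freezing coefficients along a trajectory
is the virtual system device of \cite{WS05}, and the use of skew
symmetry is classical in adaptive control (cf. \cite{SL87}). The
last step of the proof is the usual ultimate boundedness argument
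(cf. \cite[Theorem 4.18]{Khalil}), written out because one update
law is discontinuous.

The contributions are: 1) a proof of \cite[Theorem 1]{KAWD}, with
its quantitative conclusions, from one energy inequality for a linear
system, 2) a direct argument for positivity of the value function
that replaces the lemmas of \cite{KDBD15}, and 3) replacement of
the factor $3$ by $2$ in two of the gain conditions. Sections
\ref{sec:problem}--\ref{sec:sim} only recall the setting of \cite{KAWD}.
The entire argument is in Section \ref{sec:stab}.

\section{Problem formulation and exact solution\label{sec:problem}}

The plant is $\dot{x}=f(x)+g(x)u$, with $x\in\mathbb{R}^{n}$,
$u\in\mathbb{R}^{m}$, and $f$, $g$ locally Lipschitz. The drift
$f$ is unknown. The state is to follow a trajectory $x_{d}$, and
$e\triangleq x-x_{d}$.

\begin{assumption}
\label{as:g}\cite{KDBD15} The matrix $g(x)$ has full column rank
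for every $x$, both $g$ and $g^{+}\triangleq(g^{T}g)^{-1}g^{T}$
are bounded, and $g^{+}$ is locally Lipschitz.
\end{assumption}

\begin{assumption}
\label{as:xd}\cite{KDBD15} The trajectory $x_{d}$ is bounded and
solves $\dot{x}_{d}=h_{d}(x_{d})$ with $h_{d}$ locally Lipschitz.
Along it, $f(x_{d})+g(x_{d})u_{d}=h_{d}$, where
$u_{d}\triangleq g_{d}^{+}(h_{d}-f(x_{d}))$ and
$g_{d}^{+}\triangleq g^{+}(x_{d})$.
\end{assumption}

With $\zeta\triangleq[e^{T},x_{d}^{T}]^{T}$ and $\mu\triangleq u-u_{d}$,
the dynamics become $\dot{\zeta}=F(\zeta)+G(\zeta)\mu$, where
\[
F\triangleq\begin{bmatrix}f(x)+g(x)u_{d}-h_{d}\\ h_{d}\end{bmatrix},\quad
G\triangleq\begin{bmatrix}g(x)\\ 0\end{bmatrix},
\]
and $x=e+x_{d}$. The cost is $\int_{t_{0}}^{\infty}(Q(e)+\mu^{T}R\mu)\,d\tau$,
where $Q$ is continuous and positive definite and $R=R^{T}\succ0$.
Functions of $e$, $x$, or $x_{d}$ are regarded as functions of
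$\zeta$, and a prime denotes the derivative with respect to $\zeta$.

As in \cite{KAWD}, it is assumed throughout that an optimal policy
exists and that the value function
$V^{*}:\mathbb{R}^{2n}\to\mathbb{R}_{\geq0}$ is continuously differentiable,
so that the optimal policy is $\mu^{*}=-\frac{1}{2}R^{-1}G^{T}V^{*\prime T}$
and the Hamilton-Jacobi-Bellman equation
\begin{equation}
V^{*\prime}(F+G\mu^{*})+Q+\mu^{*T}R\mu^{*}=0\label{eq:HJB}
\end{equation}
holds.

\section{System identification}

The drift is written as $f(x)=\theta^{T}\sigma_{\theta}(x)+\epsilon_{\theta}(x)$,
where $\sigma_{\theta}:\mathbb{R}^{n}\to\mathbb{R}^{p+1}$ is a continuous
basis, $\theta$ is the constant ideal weight matrix, and $\epsilon_{\theta}$
is the reconstruction error. The subscripts $d$ and $j$ on $\sigma_{\theta}$
and $\epsilon_{\theta}$ indicate evaluation at $x_{d}$ and $x_{j}$.

\begin{assumption}
\label{as:stack}\cite{CJ11} Recorded pairs $(x_{j},u_{j})$ and derivative
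estimates $\dot{\bar{x}}_{j}$, $j=1,\dots,M$, are available, with
\[
S_{\theta}\triangleq\sum_{j=1}^{M}\sigma_{\theta j}\sigma_{\theta j}^{T}
\succeq\underline{\sigma_{\theta}}I,\qquad
\nm{\dot{\bar{x}}_{j}-\dot{x}_{j}}\leq\overline{d},
\]
where $\underline{\sigma_{\theta}}>0$ and
$\dot{x}_{j}\triangleq f(x_{j})+g(x_{j})u_{j}$.
\end{assumption}

With $\tilde{x}\triangleq x-\hat{x}$ and constant gains $k,k_{\theta}>0$
and $\Gamma_{\theta}=\Gamma_{\theta}^{T}\succ0$, the CL-based identifier is
\begin{align}
\dot{\hat{x}} & =\hat{\theta}^{T}\sigma_{\theta}+g(x)u+k\tilde{x},\label{eq:xhat}\\
\Gamma_{\theta}^{-1}\dot{\hat{\theta}} & =\sigma_{\theta}\tilde{x}^{T}
+k_{\theta}\sum_{j=1}^{M}\sigma_{\theta j}
\big(\dot{\bar{x}}_{j}-g(x_{j})u_{j}-\hat{\theta}^{T}\sigma_{\theta j}\big)^{T}.
\label{eq:thetahat}
\end{align}
Let $\hat{F}(\zeta,\hat{\theta})$ be obtained from $F$ by replacing
$f$ with $\hat{\theta}^{T}\sigma_{\theta}$, also inside $u_{d}$.
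With $\tilde{\theta}\triangleq\theta-\hat{\theta}$,
\begin{equation}
F_{\tilde{\theta}}\triangleq\hat{F}(\zeta,\theta)-\hat{F}(\zeta,\hat{\theta})
=\begin{bmatrix}\tilde{\theta}^{T}\sigma_{\theta}
-gg_{d}^{+}\tilde{\theta}^{T}\sigma_{\theta d}\\ 0\end{bmatrix}.\label{eq:Ftilde}
\end{equation}

\section{Value function approximation and Bellman error}

The value function is written as $V^{*}=W^{T}\sigma+\epsilon$, where
$\sigma:\mathbb{R}^{2n}\to\mathbb{R}^{L}$ is a continuously differentiable
basis, the constant ideal weights satisfy $\nm{W}\leq\overline{W}$,
and $\epsilon$ is the reconstruction error. The critic and the actor
hold estimates $\hat{W}_{c}$ and $\hat{W}_{a}$ of $W$, with errors
$\tilde{W}_{c}\triangleq W-\hat{W}_{c}$ and
$\tilde{W}_{a}\triangleq W-\hat{W}_{a}$. The controller is
\begin{equation}
u=\hat{\mu}+g_{d}^{+}(h_{d}-\hat{\theta}^{T}\sigma_{\theta d}),\quad
\hat{\mu}\triangleq-\tfrac{1}{2}R^{-1}G^{T}\sigma^{\prime T}\hat{W}_{a}.\label{eq:u}
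\end{equation}
Directly from the definitions,
\begin{align}
\hat{\mu}-\mu^{*} & =\tfrac{1}{2}R^{-1}G^{T}
(\sigma^{\prime T}\tilde{W}_{a}+\epsilon^{\prime T}),\label{eq:muerr}\\
\mu-\hat{\mu} & =g_{d}^{+}(\tilde{\theta}^{T}\sigma_{\theta d}
+\epsilon_{\theta d}).\label{eq:uderr}
\end{align}
Let $G_{r}\triangleq GR^{-1}G^{T}$ and
$G_{\sigma}\triangleq\sigma^{\prime}G_{r}\sigma^{\prime T}$. The regressor
$\omega\triangleq\sigma^{\prime}(\hat{F}+G\hat{\mu})$ and the approximate
BE $\hat{\delta}\triangleq Q+\omega^{T}\hat{W}_{c}+\hat{\mu}^{T}R\hat{\mu}$
are then
\begin{align}
\omega & =\sigma^{\prime}\hat{F}(\zeta,\hat{\theta})
-\tfrac{1}{2}G_{\sigma}\hat{W}_{a},\label{eq:omega}\\
\hat{\delta} & =Q+\omega^{T}\hat{W}_{c}
+\tfrac{1}{4}\hat{W}_{a}^{T}G_{\sigma}\hat{W}_{a}.\label{eq:BE}
\end{align}
The value of $\hat{\delta}$ at the ideal weights is
\begin{equation}
\Delta\triangleq Q+W^{T}\sigma^{\prime}\hat{F}(\zeta,\theta)
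-\tfrac{1}{4}W^{T}G_{\sigma}W.\label{eq:Delta}
\end{equation}
By (\ref{eq:HJB}), $\Delta=0$ if both reconstruction errors vanish
identically.

\section{Simulation of experience\label{sec:sim}}

The BE is evaluated at the current state $\zeta_{0}\triangleq\zeta(t)$
and at fixed points $\zeta_{1},\dots,\zeta_{N}$. A subscript $i$
indicates evaluation at $\zeta_{i}$. Given positive gains $\eta_{c1}$,
$\eta_{c2}$, $\eta_{a1}$, $\eta_{a2}$, and $\nu$, let
$\rho_{i}\triangleq1+\nu\omega_{i}^{T}\Gamma\omega_{i}$ and
\begin{gather*}
\psi_{0}\triangleq\frac{\eta_{c1}\omega_{0}}{\rho_{0}},\qquad
\psi_{i}\triangleq\frac{\eta_{c2}\omega_{i}}{N\rho_{i}}\quad(i\geq1),\\
B\triangleq\frac{1}{4}\sum_{i=0}^{N}G_{\sigma i}\hat{W}_{a}\psi_{i}^{T}.
\end{gather*}
In this notation, the update laws of \cite{KAWD} are
\begin{align}
\dot{\hat{W}}_{c} & =-\Gamma\sum_{i=0}^{N}\psi_{i}\hat{\delta}_{i},\label{eq:Wc}\\
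\dot{\Gamma} & =s\Big(\beta\Gamma-\eta_{c1}\Gamma
\frac{\omega_{0}\omega_{0}^{T}}{\rho_{0}^{2}}\Gamma\Big),\label{eq:Gamma}\\
\dot{\hat{W}}_{a} & =-\eta_{a1}(\hat{W}_{a}-\hat{W}_{c})
-\eta_{a2}\hat{W}_{a}+B\hat{W}_{c},\label{eq:Wa}
\end{align}
where $\beta>0$ is a forgetting factor, $s$ is the indicator of
$\{\nm{\Gamma}\leq\overline{\Gamma}\}$, and $\Gamma$ is symmetric
with $0\prec\Gamma(t_{0})\preceq\overline{\Gamma}I$.%
\footnote{Solutions are understood in the sense of Filippov, on the state space
where $\Gamma\succ0$. Thus $s$ may take any value in $[0,1]$ when
$\nm{\Gamma}=\overline{\Gamma}$, and relations involving time derivatives
hold almost everywhere. Classical solutions are included, and uniqueness
is not needed.}

\begin{assumption}
\label{as:rank}\cite{KAWD} There is a constant $\underline{c}>0$
such that $\frac{1}{N}\sum_{i=1}^{N}\omega_{i}\omega_{i}^{T}/\rho_{i}
\succeq\underline{c}I$ along the solution under consideration.
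\end{assumption}

\section{Stability analysis\label{sec:stab}}

Let $Z$ be the vector formed from $e$, $\tilde{W}_{c}$, $\tilde{W}_{a}$,
$\tilde{x}$, and the entries of $\tilde{\theta}$, and let
\[
(z_{c},z_{a},z_{x},z_{\theta})\triangleq
\big(\Vert\tilde{W}_{c}\Vert,\Vert\tilde{W}_{a}\Vert,
\Vert\tilde{x}\Vert,\Vert\tilde{\theta}\Vert_{F}\big).
\]
Sums over $h$ run over the four labels $c,a,x,\theta$. The candidate
Lyapunov function is $V_{L}(Z,t)\triangleq V^{*}(e,x_{d}(t))+E$, where
\[
2E\triangleq\tilde{W}_{c}^{T}\Gamma^{-1}\tilde{W}_{c}+z_{a}^{2}+z_{x}^{2}
+\operatorname{tr}(\tilde{\theta}^{T}\Gamma_{\theta}^{-1}\tilde{\theta}).
\]
Fix a ball $\mathcal{B}\triangleq\{\nm{Z}\leq\varrho\}$ and a larger
concentric open ball $\mathcal{U}$. The gain conditions are phrased
in terms of any bounds of the following kind.

\begin{lem}
\label{lem:bounds}Under Assumptions \ref{as:g} and \ref{as:xd},
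there are a constant $\underline{\Gamma}>0$ and class $\mathcal{K}$
functions $\underline{v_{l}}$, $\overline{v_{l}}$ such that, for
as long as the solution stays in $\mathcal{U}$,
\begin{gather}
\underline{\Gamma}I\preceq\Gamma(t)\preceq\overline{\Gamma}I,\label{eq:Gbounds}\\
\underline{v_{l}}(\nm{Z})\leq V_{L}(Z,t)\leq\overline{v_{l}}(\nm{Z}),
\quad\forall Z\in\mathcal{U}.\label{eq:Vbounds}
\end{gather}
\end{lem}
\begin{IEEEproof}
The indicator gives $\Gamma\preceq\overline{\Gamma}I$. By (\ref{eq:Gamma}),
\begin{equation}
\tfrac{d}{dt}\Gamma^{-1}=s\big(-\beta\Gamma^{-1}
+\eta_{c1}\omega_{0}\omega_{0}^{T}/\rho_{0}^{2}\big).\label{eq:Ginv}
\end{equation}
On $\mathcal{U}$, $\nm{\omega_{0}}$ is bounded by a constant $\overline{\omega}$.
For a unit vector $v$, the quantity $v^{T}\Gamma^{-1}v$ therefore
cannot increase while it exceeds $\eta_{c1}\overline{\omega}^{2}/\beta$.
This proves (\ref{eq:Gbounds}).

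Every zero of $V^{*}\geq0$ is a minimum. At such a point $V^{*\prime}=0$,
so (\ref{eq:HJB}) gives $Q(e)=0$, i.e., $e=0$. Conversely, by Assumption
\ref{as:xd}, the input $\mu=0$ maintains $e=0$ at no cost, so
$V^{*}(0,\cdot)=0$ on the compact closure $\mathcal{D}$ of the range
of $x_{d}$. Hence, the minimum and the maximum of $V^{*}(e,\cdot)$
over $\mathcal{D}$ are continuous positive definite functions of
$e$. By (\ref{eq:Gbounds}), $V_{L}$ then lies between two continuous
positive definite functions of $Z$. On a closed ball, each such function
lies between two class $\mathcal{K}$ functions of the norm
\cite[Lemma 4.3]{Khalil}, which gives (\ref{eq:Vbounds}).
\end{IEEEproof}

Let the operating domain $\mathcal{C}\subset\mathbb{R}^{2n}$ be a
compact set that contains $\zeta_{1},\dots,\zeta_{N}$ and every $(e,x_{d}(t))$
with $\nm{e}\leq\varrho$, and let $\sn{\cdot}$ denote the supremum
of the norm over $\mathcal{C}$. Set
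\begin{gather*}
\kappa\triangleq\frac{\eta_{c1}+\eta_{c2}}{2\sqrt{\nu\underline{\Gamma}}},\qquad
\overline{\sigma_{g}}\triangleq\sn{\sigma_{\theta}}
+\sn{gg_{d}^{+}}\;\sn{\sigma_{\theta d}},\\
\overline{d_{\theta}}\triangleq\sum_{j=1}^{M}\nm{\sigma_{\theta j}}
\big(\overline{d}+\nm{\epsilon_{\theta j}}\big).
\end{gather*}
The damping, coupling, and forcing constants are
\begin{align*}
\alpha_{c} & \triangleq\eta_{c2}\underline{c}, &
\alpha_{a} & \triangleq\eta_{a1}+\eta_{a2},\\
\alpha_{x} & \triangleq2k, &
\alpha_{\theta} & \triangleq k_{\theta}\underline{\sigma_{\theta}},\\
b_{a} & \triangleq\tfrac{1}{4}\kappa\overline{W}\,\sn{G_{\sigma}}, &
b_{\theta} & \triangleq\kappa\overline{W}\,\sn{\sigma^{\prime}}\,\overline{\sigma_{g}},\\
\ell_{c} & \triangleq\kappa\sn{\Delta}, &
\ell_{x} & \triangleq\sn{\epsilon_{\theta}},
\end{align*}
and
\begin{align*}
\ell_{a} & \triangleq(b_{a}+\eta_{a2})\overline{W}
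+\tfrac{1}{2}\sn{V^{*\prime}G_{r}\sigma^{\prime T}},\\
\ell_{\theta} & \triangleq k_{\theta}\overline{d_{\theta}}
+\sn{V^{*\prime}Gg_{d}^{+}}\,\overline{\sigma_{g}},\\
\ell_{0} & \triangleq\tfrac{1}{2}\sn{V^{*\prime}G_{r}\epsilon^{\prime T}}
+\sn{V^{*\prime}Gg_{d}^{+}\epsilon_{\theta d}}.
\end{align*}
Let $\iota$ be any constant and $v_{l}$ any class $\mathcal{K}$
function such that, on $\mathcal{B}$,
\begin{equation}
\iota\geq\ell_{0}+\sum_{h}\frac{3\ell_{h}^{2}}{4\alpha_{h}},\quad
v_{l}(\nm{Z})\leq Q(e)+\sum_{h}\frac{\alpha_{h}z_{h}^{2}}{6}.\label{eq:iota}
\end{equation}
The gain conditions are
\begin{align}
v_{l}^{-1}(\iota) & <\overline{v_{l}}^{-1}\big(\underline{v_{l}}(\varrho)\big),
\label{eq:c1}\\
\alpha_{c} & \geq2b_{\theta}^{2}/\alpha_{\theta},\label{eq:c2}\\
\alpha_{a} & \geq2b_{a}+2(b_{a}+\eta_{a1})^{2}/\alpha_{c}.\label{eq:c3}
\end{align}

\begin{rem}
The hypotheses of \cite[Theorem 1]{KAWD} imply these conditions.%
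\footnote{Equation numbers refer to the arXiv version of \cite{KAWD}. Three
points of its notation are read as its proof requires: the suprema
cover the extrapolation points and the states reached from the ball,
the function $\underline{q}$ in its (23) satisfies
$\underline{q}(\nm{e})\leq Q(e)$, and the value estimate in its (7)
uses $\hat{W}_{c}$, as in its (3) and (21).}
The constant $\iota$ in \cite[(22)]{KAWD} is obtained from the expression
in (\ref{eq:iota}) by raising $\frac{3}{4}$ to $1$ for $h=c,x$,
replacing $\ell_{x}$ by an upper bound, and splitting
$V^{*\prime}=W^{T}\sigma^{\prime}+\epsilon^{\prime}$ in $\ell_{0}$
and $\ell_{\theta}$ with the triangle inequality. The bound on $v_{l}$
in \cite[(23)]{KAWD} is obtained by lowering $\frac{1}{6}$ to $\frac{1}{8}$
for $h=c,x$ and $Q$ to $\underline{q}/2$. Hence, the original $\iota$
and $v_{l}$ satisfy (\ref{eq:iota}). Condition \cite[(24)]{KAWD}
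is (\ref{eq:c1}), and \cite[(25), (26)]{KAWD} are (\ref{eq:c2})
and (\ref{eq:c3}) with strict inequalities and the factor $3$ in
place of $2$. The following theorem therefore contains the original
one, with the same initial conditions and the same ultimate bound.
\end{rem}

\begin{thm}
\label{thm:main}Suppose that Assumptions \ref{as:g}--\ref{as:rank}
and conditions (\ref{eq:c1})--(\ref{eq:c3}) hold. Under the controller
(\ref{eq:u}), the identifier (\ref{eq:xhat})--(\ref{eq:thetahat}),
and the update laws (\ref{eq:Wc})--(\ref{eq:Wa}), a maximal solution
with $\nm{Z(t_{0})}\leq\overline{v_{l}}^{-1}(\underline{v_{l}}(\varrho))$
is defined for all $t\geq t_{0}$, stays in $\mathcal{B}$, and satisfies
\begin{equation}
\limsup_{t\to\infty}\nm{Z(t)}\leq\overline{Z}\triangleq
\underline{v_{l}}^{-1}\big(\overline{v_{l}}(v_{l}^{-1}(\iota))\big).\label{eq:UB}
\end{equation}
In particular, the system states are bounded, the tracking error is
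ultimately bounded, and
\begin{equation}
\limsup_{t\to\infty}\sn{\hat{\mu}-\mu^{*}}\leq
\tfrac{1}{2}\sn{R^{-1}G^{T}}\big(\sn{\sigma^{\prime}}\,\overline{Z}
+\sn{\epsilon^{\prime}}\big).\label{eq:policy}
\end{equation}
\end{thm}

\begin{IEEEproof}
\emph{Step 1: The linear system.} Let
$S\triangleq\sum_{i=0}^{N}\psi_{i}\omega_{i}^{T}$ and
$q\triangleq\sum_{i=0}^{N}\psi_{i}Q_{i}$. By (\ref{eq:BE}) and the
definition of $B$, the critic law (\ref{eq:Wc}) is
\[
\Gamma^{-1}\dot{\hat{W}}_{c}=-S\hat{W}_{c}-B^{T}\hat{W}_{a}-q.
\]
Treat $S$, $B$, and $q$ as functions of time, which are not expanded.
In terms of the errors, this equation, (\ref{eq:Wa}), (\ref{eq:xhat}),
and (\ref{eq:thetahat}) read
\begin{equation}
\begin{aligned}
\Gamma^{-1}\dot{\tilde{W}}_{c} & =-S\tilde{W}_{c}-B^{T}\tilde{W}_{a}+r_{c},\\
\dot{\tilde{W}}_{a} & =-\alpha_{a}\tilde{W}_{a}+B\tilde{W}_{c}+r_{a},\\
\dot{\tilde{x}} & =-k\tilde{x}+\tilde{\theta}^{T}\sigma_{\theta}+r_{x},\\
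\Gamma_{\theta}^{-1}\dot{\tilde{\theta}} & =-k_{\theta}S_{\theta}\tilde{\theta}
-\sigma_{\theta}\tilde{x}^{T}+r_{\theta},
\end{aligned}
\label{eq:linear}
\end{equation}
with the forcing terms $r_{x}\triangleq\epsilon_{\theta}$ and
\begin{align*}
r_{c} & \triangleq q+SW+B^{T}W,\\
r_{a} & \triangleq\eta_{a1}\tilde{W}_{c}+\eta_{a2}W-BW,\\
r_{\theta} & \triangleq-k_{\theta}\sum\nolimits_{j}\sigma_{\theta j}
(\dot{\bar{x}}_{j}-\dot{x}_{j}+\epsilon_{\theta j})^{T}.
\end{align*}
Take the inner product of each line of (\ref{eq:linear}) with its
own error and add, using the Frobenius inner product and norm for
the last line. The middle terms cancel in pairs. By (\ref{eq:Ginv}),
$\frac{1}{2}\frac{d}{dt}\Gamma^{-1}\preceq\psi_{0}\omega_{0}^{T}$,
so Assumption \ref{as:rank} gives
$S-\frac{1}{2}\frac{d}{dt}\Gamma^{-1}\succeq\alpha_{c}I$. With Assumption
\ref{as:stack}, it follows that $\dot{V}_{L}\leq\varphi$, where
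\begin{multline}
\varphi\triangleq V^{*\prime}(F+G\mu)+\sum_{h}z_{h}\nm{r_{h}}\\
-\alpha_{c}z_{c}^{2}-\alpha_{a}z_{a}^{2}-kz_{x}^{2}
-\alpha_{\theta}z_{\theta}^{2}.\label{eq:phi}
\end{multline}
Since $\varphi$ does not contain $s$, it is continuous in time.

\emph{Step 2: The forcing terms.} Suppose that the solution has not
left $\mathcal{B}$. Since $\rho_{i}\geq2\sqrt{\nu\underline{\Gamma}}\nm{\omega_{i}}$,
one has $\sum_{i}\nm{\psi_{i}}\leq\kappa$, and hence
$\nm{BW}\leq b_{a}\Vert\hat{W}_{a}\Vert\leq b_{a}(\overline{W}+z_{a})$.
By (\ref{eq:omega}) and (\ref{eq:Delta}), the coefficient of $\psi_{i}$
in $r_{c}$ is the value at $\zeta_{i}$ of
\[
Q+\omega^{T}W+\tfrac{1}{4}\hat{W}_{a}^{T}G_{\sigma}W
=\Delta-W^{T}\sigma^{\prime}F_{\tilde{\theta}}
+\tfrac{1}{4}W^{T}G_{\sigma}\tilde{W}_{a},
\]
and $\Vert F_{\tilde{\theta}}\Vert\leq\overline{\sigma_{g}}z_{\theta}$
by (\ref{eq:Ftilde}). Therefore,
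\begin{align*}
\nm{r_{c}} & \leq\ell_{c}+b_{\theta}z_{\theta}+b_{a}z_{a}, &
\nm{r_{x}} & \leq\ell_{x},\\
\nm{r_{a}} & \leq(b_{a}+\eta_{a2})\overline{W}+\eta_{a1}z_{c}+b_{a}z_{a}, &
\nm{r_{\theta}} & \leq k_{\theta}\overline{d_{\theta}}.
\end{align*}
Also, $\nm{\sigma_{\theta d}}\leq\overline{\sigma_{g}}$ because
$(0,x_{d}(t))\in\mathcal{C}$. Thus (\ref{eq:HJB}), (\ref{eq:muerr}),
and (\ref{eq:uderr}) give
\begin{multline*}
V^{*\prime}(F+G\mu)\leq-Q+V^{*\prime}G(\mu-\mu^{*})\\
\leq-Q+\ell_{0}+\tfrac{1}{2}\sn{V^{*\prime}G_{r}\sigma^{\prime T}}z_{a}
+\sn{V^{*\prime}Gg_{d}^{+}}\,\overline{\sigma_{g}}z_{\theta}.
\end{multline*}
When these bounds are inserted in (\ref{eq:phi}), the linear terms
add up to $\sum_{h}\ell_{h}z_{h}$. The positive quadratic terms satisfy
\begin{align*}
 & b_{a}z_{a}^{2}+(b_{a}+\eta_{a1})z_{a}z_{c}+b_{\theta}z_{\theta}z_{c}\\
 & \quad\leq\frac{\alpha_{c}}{2}z_{c}^{2}
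+\Big(b_{a}+\frac{(b_{a}+\eta_{a1})^{2}}{\alpha_{c}}\Big)z_{a}^{2}
+\frac{b_{\theta}^{2}}{\alpha_{c}}z_{\theta}^{2}\\
 & \quad\leq\tfrac{1}{2}\big(\alpha_{c}z_{c}^{2}+\alpha_{a}z_{a}^{2}
+\alpha_{\theta}z_{\theta}^{2}\big),
\end{align*}
by $yz_{c}\leq\frac{1}{4}\alpha_{c}z_{c}^{2}+y^{2}/\alpha_{c}$ and
(\ref{eq:c2})--(\ref{eq:c3}). Since
$\ell z\leq\frac{1}{3}\alpha z^{2}+\frac{3\ell^{2}}{4\alpha}$, it
follows from (\ref{eq:iota}) that
\begin{equation}
\varphi\leq\ell_{0}-Q+\sum_{h}\Big(\ell_{h}z_{h}-\frac{\alpha_{h}}{2}z_{h}^{2}\Big)
\leq\iota-v_{l}(\nm{Z}).\label{eq:decay}
\end{equation}

\emph{Step 3: Boundedness.} Let $\varrho_{0}\triangleq v_{l}^{-1}(\iota)$.
By (\ref{eq:Vbounds}) and (\ref{eq:c1}), $\varrho_{0}<\varrho$
and $\overline{v_{l}}(\varrho_{0})<\underline{v_{l}}(\varrho)$, and
the solution starts in $\mathcal{B}$ with $V_{L}\leq\underline{v_{l}}(\varrho)$.
While it stays in $\mathcal{B}$, the inequality
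$V_{L}>\overline{v_{l}}(\varrho_{0})$ forces $\nm{Z}>\varrho_{0}$,
and hence $\dot{V}_{L}<0$ by (\ref{eq:decay}). So
$V_{L}\leq\underline{v_{l}}(\varrho)$ persists. If the solution first
left $\mathcal{B}$ at a time $T$, then $\nm{Z(T)}=\varrho$ and
$\varphi(T)<0$. By continuity of $\varphi$, $V_{L}<\underline{v_{l}}(\varrho)$,
and so $\nm{Z}<\varrho$, just after $T$, which is a contradiction.
The solution thus stays in $\mathcal{B}$. By (\ref{eq:Gbounds})
and boundedness of $x_{d}$, it is confined to a compact subset of
the state space, and so it is defined for all $t\geq t_{0}$.

For $\varrho_{1}\in(\varrho_{0},\varrho)$, (\ref{eq:decay}) gives
$\dot{V}_{L}\leq\iota-v_{l}(\varrho_{1})<0$ whenever
$V_{L}>\overline{v_{l}}(\varrho_{1})$. Hence,
$V_{L}\leq\overline{v_{l}}(\varrho_{1})$ from some time on. Letting
$\varrho_{1}\downarrow\varrho_{0}$ and using (\ref{eq:Vbounds})
yields (\ref{eq:UB}), and (\ref{eq:policy}) follows from (\ref{eq:muerr}).
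\end{IEEEproof}

\section{Conclusion}

Along a closed-loop trajectory, the critic, the actor, and the identifier
of \cite{KAWD} form the linear system (\ref{eq:linear}), which consists
of two damped pairs with skew-symmetric coupling. Its forcing terms
grow at most linearly with the estimation errors, and the gain conditions
ensure that they use at most half of the damping. The local ultimate
boundedness theorem follows with its original constants.

The restrictions of the original result remain. The initial error
must lie in a specified ball, the value function must be continuously
differentiable, and Assumption \ref{as:rank} is a condition along
the solution that is not derived here from a priori data.

\begin{thebibliography}{10}

\bibitem{VL10} K.~G. Vamvoudakis and F.~L. Lewis, ``Online actor-critic
algorithm to solve the continuous-time infinite horizon optimal control
problem,'' \emph{Automatica}, vol.~46, pp. 878--888, 2010.

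\bibitem{KWD13} R.~Kamalapurkar, P.~Walters, and W.~E. Dixon, ``Concurrent
learning-based approximate optimal regulation,'' arXiv:1304.3477, 2013.

\bibitem{KDBD15} R.~Kamalapurkar, H.~Dinh, S.~Bhasin, and W.~E. Dixon,
``Approximate optimal trajectory tracking for continuous-time nonlinear
systems,'' \emph{Automatica}, vol.~51, pp. 40--48, 2015; arXiv:1301.7664.

\bibitem{KAWD} R.~Kamalapurkar, L.~Andrews, P.~Walters, and W.~E. Dixon,
``Model-based reinforcement learning for infinite-horizon approximate
optimal tracking,'' arXiv:1506.00685, 2015.

\bibitem{CJ11} G.~V. Chowdhary and E.~N. Johnson, ``Theory and flight-test
validation of a concurrent-learning adaptive controller,''
\emph{J. Guid. Control Dyn.}, vol.~34, no.~2, pp. 592--607, 2011.

\bibitem{KRD16} R.~Kamalapurkar, J.~A. Rosenfeld, and W.~E. Dixon,
``Efficient model-based reinforcement learning for approximate online
optimal control,'' \emph{Automatica}, vol.~74, pp. 247--258, 2016.

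\bibitem{SOQVK26} T.~Satharasi, T.~E. Ogri, M.~Qureshi, K.~Volle, and
R.~Kamalapurkar, ``Safe adaptive feedback control via barrier states,''
arXiv:2601.00476, 2026.

\bibitem{WS05} W.~Wang and J.-J.~E. Slotine, ``On partial contraction
analysis for coupled nonlinear oscillators,'' \emph{Biol. Cybern.},
vol.~92, pp. 38--53, 2005.

\bibitem{SL87} J.-J.~E. Slotine and W.~Li, ``On the adaptive control of
robot manipulators,'' \emph{Int. J. Robot. Res.}, vol.~6, no.~3,
pp. 49--59, 1987.

\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed.
Upper Saddle River, NJ: Prentice Hall, 2002.

\end{thebibliography}

\end{document}
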